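# The Logarithm in the Adamic/Adar Heuristic Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

The Adamic/Adar heuristic predicts links by counting common neighbors, each weighted by one over the logarithm of its degree. Latent space models explain why popular neighbors should be discounted, but the weights derived from them are powers of the degree. We ask whether any prediction problem forces the logarithm, and we find one: choosing the best of many candidates when the geometry and the degree distribution are unknown. We prove a confidence band for Adamic/Adar that covers all candidates of a typical node at once, in every latent space model. Its width does not depend on the size of the graph, the dimension, or the largest degree. It follows that, as the minimum degree grows, a constant times $\log v$ common neighbors of degree at most $v$ suffice to rank the nearest candidate above all clearly worse ones, for every $v$ simultaneously. No predictor can improve the constant. Conversely, a degree weighting has such a guarantee, with any constant, if and only if it is of order $1/\log(\text{degree})$.

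## 1 Introduction

Many link prediction heuristics score a pair of nodes by summing $w(\deg(k))$ over their common neighbors $k$. The choice $w=1$ is the plain count, $w(u)=1/u$ is resource allocation (Zhou et al., 2009), and $w(u)=1/\log u$ is Adamic/Adar (Adamic & Adar, 2003). The last has been a standard baseline since the experiments of Liben-Nowell and Kleinberg (2003).

Sarkar, Chakrabarti and Moore (2010) explained such heuristics as estimators of distance in a $D$-dimensional latent space. Their likelihood calculation supports discounting nodes of high degree, but the weight it produces is $u^{-1/D}$. This leaves a natural question. Is the logarithm merely one slowly decreasing function among many, or is it the answer to some problem?

We show that it answers a problem of *selection*. A predictor reports the highest of many scores, so what matters is the best score that a poor candidate reaches by chance. A node of degree $u$ is a common neighbor of about $u^2$ pairs. To reach a fixed score through nodes of this degree, a pair needs on the order of $1/w(u)$ coincidences, which has probability about $e^{-b/w(u)}$ for some constant $b$. The two quantities balance when $w(u)$ is of order $1/\log u$. A weighting above this order lets accidents among hubs drown out good evidence from small nodes. A weighting below it lets accidents among small nodes drown out good evidence from hubs.

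Our results make this precise for arbitrary mixtures of degrees. In the summary below, $o(1)$ refers to the minimum degree growing, however slowly.

- For almost every node $i$, and all candidates $j$ at once, the square root of the Adamic/Adar score exceeds the square root of its expectation by at most $1+o(1)$. This holds in every latent space model, and the constant $1$ is sharp.
- In the deterministic model of (Sarkar et al., 2010), in any fixed dimension, we find the exact condition under which rare hubs can flood a list of predictions. It is a threshold on $\limsup w(u)\log u$.
- Suppose that poor candidates have at most a fraction $\theta$ of the expected common neighbors of the nearest one, at every degree. Adamic/Adar rejects them once the nearest candidate has, for some $v$,
$$\frac{2+o(1)}{\log(1/\theta)-1+\theta}\,\log v$$
expected common neighbors of degree at most $v$. No predictor achieves a smaller constant, even one that knows $v$ and uses the whole graph.
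- A weighting achieves this with some finite constant if and only if $w(u)$ is of order $1/\log u$. The plain count, resource allocation and $u^{-1/D}$ all fail.

Section 2 reviews earlier work and defines the model. Section 3 proves the confidence band, and section 4 applies it to the deterministic model. Section 5 compares all weightings, and section 6 gives the lower bound for all predictors. Section 7 discusses the scope of the results. Two proofs are in the appendix.

## 2 Review of Previous Work

We first describe what is known about weighted counts, and then fix the model.

### 2.1 Weighted Common Neighbors

The closest work is (Sarkar et al., 2010). Besides the weight $u^{-1/D}$, it gives a Chernoff bound for the Adamic/Adar score of one fixed pair (Lemma 4.1 there). Such a bound is available for any weighting, so it does not single out the logarithm. Making it hold for all candidates by a union bound costs a factor $\log N$ in a graph with $N$ nodes.

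Later work has gone in three directions.

1. Mao et al. (2023) derive further distance bounds for a fixed pair in a latent space model.
2. Sarkar et al. (2015) prove consistency of common neighbors in stochastic blockmodels.
3. Shi and Meyer (2026) compare degree weightings by the variance of the resulting distance estimate. In their geometric model the comparison favors resource allocation.

We know of no earlier result in which $1/\log u$ is optimal or necessary.

Some of our ideas have relatives elsewhere. The balance between logarithmically many trials and polynomially many opportunities is that of the Erdős–Rényi law (Erdős & Rényi, 1970). Calibrating each scale by its own number of comparisons is the principle of multiscale testing (Dümbgen & Spokoiny, 2001). The hard instance in section 6 is a sparse form of the light bulb problem (Valiant, 1988), and is close to database alignment (Cullina et al., 2018). We analyze it by the change of measure used in coding converses (Verdú & Han, 1994).

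### 2.2 Latent Space Models

We use a general form of the model of (Hoff et al., 2002). The $N$ nodes have independent positions $X_1,\dots,X_N$ in a metric space, not necessarily with the same distribution. Given the positions, the links $i\to k$ are independent, with probabilities that depend only on $i,k,X_i,X_k$. In an undirected graph, $i\to k$ and $k\to i$ are the same link. This covers the deterministic and logistic models of (Sarkar et al., 2010), as well as blockmodels and graphons.

Let $\deg(k)$ be the number of links into $k$, and let $\Delta_k=E[\deg(k)\mid X_k]$. Nodes with $\Delta_k=0$ are never common neighbors, and we omit them from all sums over $k$. The other $\Delta_k$ lie in a *degree range* $[\Delta_-,\Delta_+]$ with $\Delta_-\ge2$. We assume no relation between this range and $N$.

A *weighting* is a nonincreasing function $w:[2,\infty)\to(0,\infty)$. For $k\notin\{i,j\}$, let $Y_k=Y_k(i,j)$ indicate that $i\to k$ and $j\to k$. Write $P_{ij}$ and $E_{ij}$ for conditioning on $X_i,X_j$. The score and its expectation are
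$$S(i,j)=\sum_k w(\Delta_k)Y_k,\qquad a(i,j)=E_{ij}[S(i,j)].$$
As in (Sarkar et al., 2010), the weights use expected degrees. Lemma 3.5 passes to observed degrees. We set
$$M=\sup_{\Delta_-\le u\le\Delta_+}w(u)\log u,\qquad h=w(\Delta_-)\le \frac{M}{\log\Delta_-}.$$
Logarithms are natural, so $M=1$ for Adamic/Adar.

Two properties of the model drive the analysis. First, under $P_{ij}$ the pairs $(Y_k,\Delta_k)$ are independent over $k$. Second, the links into $k$ are independent given $X_k$. Hence, for any $g\ge0$,
$$\sum_{i\ne j}E[Y_k(i,j)g(\Delta_k)]=E[\deg(k)(\deg(k)-1)g(\Delta_k)]\le E[\Delta_k^2\,g(\Delta_k)].\tag{1}$$

**The prediction problem.** The candidates of node $i$ are the other nodes to which it does not link. Following (Sarkar et al., 2010), OPT is the nearest candidate, with ties broken by index, and MAX is a candidate of highest score. Nodes without candidates are ignored. A *random node* is chosen uniformly and independently of the graph.

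## 3 Bounds for All Candidates at Once

Define the Poisson rate function $J(t,s)=t\log(t/s)-t+s$, with $J(0,s)=s$ and $J(t,0)=\infty$ for $t>0$. Let $Z$ be a sum of independent variables with values in $[0,y]$. The Chernoff bound states that
$$P[Z\ge t]\le e^{-J(t,s)/y}\ \text{ if } EZ\le s\le t,\qquad P[Z\le t]\le e^{-J(t,s)/y}\ \text{ if } EZ\ge s\ge t.\tag{2}$$
We also have
$$J(t,s)\ge(\sqrt t-\sqrt s)^2\ \text{ always},\qquad J(t,s)\ge2(\sqrt t-\sqrt s)^2\ \text{ if } t\ge s.\tag{3}$$
To check this, put $z=\sqrt{t/s}$. Then $J/s-(z-1)^2=2z(z\log z-z+1)\ge0$. Also $J/s-2(z-1)^2$ vanishes at $z=1$ and has derivative $4(z\log z-z+1)\ge0$.

Applied directly, eq. (2) uses the largest weight in the graph, while the number of candidates is driven by the largest degrees. The next lemma avoids this mismatch. It charges each deviation to one common neighbor, whose degree then controls both the probability of the deviation and the number of pairs it can be charged for.

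**Lemma 3.1** *Fix $i,j$, their positions, and $b>0$. Write $a=a(i,j)$, $S=S(i,j)$ and $W_k=w(\Delta_k)$, and let*
$$B=\sum_kE_{ij}\big[Y_k\,e^{-b/W_k}\big].$$

*(i) If $t\ge a$ and $J(t,a)\ge b$, then $P_{ij}[S\ge t+h]\le B$.*

*(ii) If $0\le t\le a-h$ and $J(t,a-h)\ge b$, then $P_{ij}[S\le t]\le B$.*

*Here $h$ may be replaced by any positive number that bounds $W_k$ whenever $Y_k=1$.*

**Proof:** (i) Suppose $S\ge t+h$, and let $k$ be a common neighbor of largest weight. Then
$$Y_k=1\quad\text{and}\quad\sum_{l\ne k}W_lY_l\,\mathbf 1\{W_l\le W_k\}\ge t.$$
Now fix $k$ and condition on $(Y_k,W_k)$. The sum has independent terms in $[0,W_k]$ and mean at most $a$. By eq. (2), it reaches $t$ with probability at most $e^{-b/W_k}$. A union bound over $k$ gives $B$.

(ii) The function $y\mapsto\sum_kE_{ij}[W_kY_k\mathbf 1\{W_k\ge y\}]$ is nonincreasing and left-continuous. It equals $a\ge h$ for small $y>0$, and it vanishes for $y>h$. Let $y$ be the largest point at which it is at least $h$.

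The terms of $S$ with $W_k>y$ have total mean at most $h$, so those with $W_k\le y$ have total mean at least $a-h$. Applying eq. (2) to the latter gives $P_{ij}[S\le t]\le e^{-b/y}$. On the other hand, the weights are at most $h$, so the choice of $y$ gives $\sum_kE_{ij}[Y_k\mathbf 1\{W_k\ge y\}]\ge1$. Therefore $B\ge e^{-b/y}$. ■

Summing over pairs with eq. (1), and using $w(u)\le M/\log u$, we obtain
$$\boxed{\ \sum_{i\neq j}E[B]\ \le\ \sum_kE\big[\Delta_k^2\,e^{-b/w(\Delta_k)}\big]\ \le\ \sum_kE\big[\Delta_k^{\,2-b/M}\big].\ }\tag{4}$$

**Theorem 3.2** *Let $x\ge1$. In every latent space model, each of the two inequalities*
$$-x\sqrt{2M}-\sqrt h\ \le\ \sqrt{S(i,j)}-\sqrt{a(i,j)}\ \le\ x\sqrt M+\sqrt h$$
*is violated by at most $N\Delta_-^{2-2x^2}$ ordered pairs in expectation. In particular, for a random node $i$, each holds for all $j$ simultaneously with probability at least $1-\Delta_-^{2-2x^2}$.*

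**Proof:** Take $b=2x^2M$. A violation on the right implies $S\ge t+h$ for $t=(\sqrt a+x\sqrt M)^2$, and $J(t,a)\ge b$ by eq. (3).

A violation on the left requires $a>h$ and $\sqrt{a-h}\ge\sqrt a-\sqrt h>x\sqrt{2M}$. It then implies $S\le t$ for $t=(\sqrt{a-h}-x\sqrt{2M})^2$, and $J(t,a-h)\ge b$ by eq. (3). In both cases, apply Lemma 3.1 and eq. (4). ■

For Adamic/Adar the band tends to $[-\sqrt2,\,1]$ as $\Delta_-\to\infty$ and $x\downarrow1$. Section 6 shows that both ends are sharp.

**Using the band in link prediction.** The identity of OPT depends on all the positions. This dependence can only help its score.

**Lemma 3.3** *For $0\le t\le a(i,j)$, we have $P_{ij}[S(i,j)\le t\mid \mathrm{OPT}=j]\le e^{-J(t,a(i,j))/h}$.*

**Proof:** The event $\mathrm{OPT}=j$ says that $i\not\to j$, and that every other $k$ satisfies the following event $C_k$: either $i\to k$, or $k$ comes after $j$ in order of distance from $i$. Under $P_{ij}$, the event $C_k$ depends only on $X_k$ and the link $i\to k$. Thus the terms of $S$ remain independent after conditioning. Since $Y_k=1$ implies $C_k$, the mean of the $k$-th term is divided by $P_{ij}[C_k]\le1$. Now apply eq. (2). ■

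**Corollary 3.4** *Let $x\ge1$ and $y>0$. For a random node $i$, with probability at least $1-\Delta_-^{2-2x^2}-\Delta_-^{-y^2}$,*
$$\sqrt{a(i,\mathrm{MAX})}\ \ge\ \sqrt{a(i,\mathrm{OPT})}-(x+y)\sqrt M-\sqrt h.$$

**Proof:** By Lemma 3.3 and eq. (3), $\sqrt{S(i,\mathrm{OPT})}\ge\sqrt{a(i,\mathrm{OPT})}-y\sqrt M$, except with probability $e^{-y^2M/h}\le\Delta_-^{-y^2}$. Combine this with $S(i,\mathrm{MAX})\ge S(i,\mathrm{OPT})$ and Theorem 3.2. ■

**Observed degrees.** Let $\hat S$ be the score with $w(\deg(k))$ in place of $w(\Delta_k)$. The following lemma is proved in the appendix. Its hypothesis holds with $q=2$ for all the weightings named in the introduction.

**Lemma 3.5** *If $u^qw(u)$ is nondecreasing, then for a random node $i$,*
$$E\Big[\max_j\Big(\sqrt{\hat S(i,j)}-\sqrt{S(i,j)}\Big)^2\Big]\le \frac{C_q\,M}{\log\Delta_-}.$$

Thus, for a random node, using observed degrees widens the band by only $o(\sqrt M)$.

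## 4 Hubs in the Deterministic Model

We now specialize to the model with distinct radii of (Sarkar et al., 2010). Positions are uniform, and $i\to k$ iff $d_{ik}\le r_k$. To avoid boundary effects we use the unit torus in $D$ dimensions, with radii at most $1/4$. Let $V(r)$ be the volume of a ball of radius $r$, and let $A(r,r,d)$ be the volume common to two such balls with centers $d$ apart. Then $\Delta_k=(N-1)V(r_k)$.

The expected Adamic/Adar score is within $2h$ of a nonincreasing function of the distance, namely
$$\alpha(d)=\sum_k\frac{A(r_k,r_k,d)}{\log\Delta_k}.$$
By Corollary 3.4, with probability $1-o(1)$ as $\Delta_-\to\infty$,
$$\sqrt{\alpha(d_{\mathrm{MAX}})}\ \ge\ \sqrt{\alpha(d_{\mathrm{OPT}})}-1-o(1),$$
uniformly in $N$, $D$ and the radii.

The logarithm is also the exact borderline for another common protocol, in which we predict every unlinked pair whose score reaches a threshold $t$. Let the *ordinary* nodes have radius $r$ and a fixed expected degree $v\geq 2$. The remaining nodes are *hubs*, with expected degrees at least $u$. We require the hubs to be rare enough that
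$$\sum_{\text{hubs }k}w(\Delta_k)V(r_k)\le s,\tag{5}$$
so that together they add at most $s$ to any expected score.

Call a pair *distant* if $d_{ij}>2r$. Only hubs can be common neighbors of a distant pair. The expected number of ordered pairs that are not distant is $2^DvN$. Let $F$ be the number of distant unlinked pairs with score at least $t$.

**Theorem 4.1** *Fix $D\ge1$, $v\geq 2$ and $t>s>0$, and let $\Lambda=\limsup_{x\to\infty}w(x)\log x$.*

*(a) If $\Lambda<J(t,s)$, then $E[F]/N\to0$ as $u\to\infty$, uniformly over $N$ and over all hubs satisfying eq. (5).*

*(b) If $\Lambda>J(t,s)$, there is a sequence of models satisfying eq. (5), with $u\to\infty$, in which $F/N\to\infty$ in probability. In these models the hubs have a common radius and form a vanishing fraction of the nodes.*

**Proof of (a):** Choose $\Lambda<b'<b<J(t,s)$. Since $w(u)\to0$, for large $u$ we have $t-w(u)\ge s$ and $J(t-w(u),s)\ge b$. A distant pair has $a(i,j)\le s$, and its common neighbors have weights at most $w(u)$. Lemma 3.1(i), with eqs. (1) and (5), gives
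$$E[F]\le\sum_{\text{hubs }k}\Delta_k^2e^{-b/w(\Delta_k)}\le sN\sup_{x\ge u}\frac{x\,e^{-b/w(x)}}{w(x)}.$$
For large $x$ we have $x\le e^{b'/w(x)}$. The ratio is then at most $e^{-(b-b')/w(x)}/w(x)$, which tends to zero. ■

Part (b) is proved in the appendix.

**Observations.** The condition does not involve $D$. For the plain count, and for any weighting that decays more slowly than $1/\log u$, we have $\Lambda=\infty$. Then, however high the threshold, hubs with an arbitrarily small effect on expected scores can make almost every prediction distant. Up to a constant factor, Adamic/Adar is the mildest discount that prevents this.

## 5 Comparison of All Weightings

Section 4 gives no reason to avoid a steeper discount. To see its cost, we ask how much evidence each weighting needs. The comparison requires a definition of error that favors no weighting.

Let
$$\eta_{ij}(v)=\sum_kE_{ij}\big[Y_k\mathbf 1\{\Delta_k\le v\}\big]$$
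be the expected number of common neighbors of degree at most $v$. Fix $\theta\in(0,1)$, and call a candidate $j$ *far* from $i$ if
$$\eta_{ij}(v)\le\theta\,\eta_{i,\mathrm{OPT}}(v)\quad\text{for all }v.$$
A nonincreasing $w$ is a mixture of indicators of initial intervals. So a far candidate satisfies $a(i,j)\le\theta\,a(i,\mathrm{OPT})$ for *every* weighting. All weightings therefore agree in expectation that $j$ is worse than OPT, and they differ only in how they withstand chance.

Put $I=J(1,\theta)=\log(1/\theta)-1+\theta$.

**Theorem 5.1** *For every $\epsilon>0$ there are $\gamma>0$ and $\Delta_0$, depending only on $\epsilon$ and $\theta$, such that the following holds in every model with $\Delta_-\ge\Delta_0$. For a random node $i$, the probability that MAX is far although*
$$\eta_{i,\mathrm{OPT}}(v)\ \ge\ \frac{2+\epsilon}{I}\cdot\frac{M}{w(v)}\quad\text{for some }v\in[\Delta_-,\Delta_+]\tag{6}$$
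*is at most $2\Delta_-^{-\gamma}$.*

**Proof:** Scale $w$ so that $M=1$. Let $K=(2+\epsilon)/I$ and $a^*=a(i,\mathrm{OPT})$. Since $w$ is nonincreasing, eq. (6) implies $a^*\ge K$. Choose $\delta>0$ such that $1-3\delta>\theta$ and $b:=K\,J(1-3\delta,\theta)>2$. Choose $\Delta_0$ so large that $h\le\delta K$.

By Lemma 3.3, the probability that $a^*\ge K$ and $S(i,\mathrm{OPT})\le(1-\delta)a^*$ is at most $\Delta_-^{-KJ(1-\delta,1)}$.

For $a>0$, let $\tau(a)>a$ solve $J(\tau(a),a)=b$, and put $\tau(0)=0$. By Lemma 3.1(i) and eq. (4), with probability at least $1-\Delta_-^{2-b}$ all $j$ satisfy $S(i,j)<\tau(a(i,j))+h$. If $j$ is far and $a^*\ge K$, then
$$J\big((1-3\delta)a^*,\,a(i,j)\big)\ \ge\ J\big((1-3\delta)a^*,\,\theta a^*\big)=a^*J(1-3\delta,\theta)\ \ge\ b.$$
Hence $\tau(a(i,j))\le(1-3\delta)a^*$. Outside the two exceptional events, every far $j$ has
$$S(i,j)<(1-2\delta)a^*<(1-\delta)a^*<S(i,\mathrm{OPT}).\qquad ■$$

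For Adamic/Adar, $M/w(v)=\log v$. The heuristic need not know which $v$ carries the evidence, and $v$ may differ from node to node.

**Twin models.** The lower bounds use graphs with two kinds of nodes. There are $n\ge2$ *users*, some of which are grouped into pairs of *twins*. Each of the other nodes is a *witness* $k$, which receives links from a random set $U_k$ of users.

**Lemma 5.2** *If the sets $U_k$ are independent, this graph arises from a Euclidean model with independent positions and the rule $i\to k$ iff $d_{ik}\le r_k$. For each user that has a twin, OPT is that twin.*

**Proof:** Take orthonormal vectors: $e_i$ for each user, $f_P$ for each twin pair or single user $P$, and $g_k$ for each witness. Let $R^2=2n+2$. Place user $i\in P$ at $e_i+f_P$, with radius $0$. Place witness $k$ at
$$\sum_{i\in U_k}e_i+\sqrt{R^2-|U_k|}\;g_k,$$
with radius $R$. The squared distance from user $i$ to witness $k$ is $R^2$ if $i\in U_k$, and $R^2+2$ otherwise. Between witnesses it is at least $2R^2-2n>R^2$. Between users it is $2$ for twins and $4$ otherwise. ■

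We now show that the quantity $M/w(v)$ in eq. (6) has the right order for every weighting.

**Theorem 5.3** *There is $c=c(\theta)>0$ with the following property. Take any weighting, any degree range, any $v$ in the range, and $1\le m\le\min(v,\,cM/w(v))$. There is a model with that degree range in which, for at least a quarter of the nodes $i$,*

*(i) $\eta_{i,\mathrm{OPT}}(v)\ge m$, and every candidate other than OPT is far;*

*(ii) MAX is far with probability $1-o(1)$.*

*The $o(1)$ is as $\Delta_-\to\infty$, and depends only on $\Delta_-$ and $\theta$.*

The restriction $m\le v$ is natural: on average, a node links to at most $v$ nodes of degree at most $v$.

**Proof:** Choose $u$ in the range with $w(u)\log u\ge M/2$. Put
$$Q=\lceil u/\theta\rceil,\qquad \theta'=u/Q\in[\theta/2,\theta],\qquad L=\Big\lfloor\frac{\log u}{2\log(4/\theta)}\Big\rfloor.$$
All users have twins. They are divided into blocks of $Q$ twin pairs, with enough blocks that $n\ge v/\theta$. There are two classes of witnesses, and all choices below are independent.

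- Each block has $L$ witnesses of expected degree $u$. Such a witness selects each twin pair of its block with probability $\theta'$. Each user of a selected pair then links to it with probability $1/2$.
- There are $\lceil mn/v\rceil\le n$ witnesses of expected degree $v$. Such a witness selects each twin pair of the graph with probability $v/n$, and both users of a selected pair link to it.

Users form at least a third of the nodes. In the first class, twins have $\theta'L/4$ expected common neighbors, and other pairs have at most $\theta'$ times as many. In the second class, twins have between $m$ and $m+1$, and other pairs have at most $v/n$ times as many. This proves (i).

Let $G=w(u)\theta'L$. For large $\Delta_-$ we have $G\ge c_1M$ with $c_1=c_1(\theta)>0$. Set $c=c_1/24$ and fix a user $i$. The score of its twin has mean at most $G/4+2cM\le G/3$, and variance at most $hG=o(G^2)$. So this score is at most $(1/3+o(1))G$ with probability $1-o(1)$.

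Since $L\to\infty$, with probability $1-o(1)$ user $i$ links to $(1/2+o(1))\theta'L$ witnesses of the first class. Take one user from each of the other $Q-1\ge u-1$ pairs of its block. Independently, each of them links to all $L$ witnesses of the block with probability $(\theta'/2)^L\ge u^{-1/2}$. With probability $1-o(1)$ one of them does so. Its score is then at least $(1/2-o(1))G$, which exceeds that of the twin. ■

Up to constants depending on $\theta$, and up to the cap at $v$, the two theorems determine how many common neighbors of degree at most $v$ each heuristic needs in the worst case.

| Heuristic | $w(u)$ | Common neighbors needed |
|---|---|---|
| Plain count | $1$ | $\log\Delta_+$ |
| Adamic/Adar | $1/\log u$ | $\log v$ |
| Sarkar et al. (for $\Delta_-\ge e^D$) | $u^{-1/D}$ | $(v/\Delta_-)^{1/D}\log\Delta_-$ |
| Resource allocation | $1/u$ | $(v/\Delta_-)\log\Delta_-$ |

Section 6 shows that every predictor needs order $\log v$. Accordingly, call $w$ *efficient* if for some finite $K$ the following probability tends to zero as $\Delta_-\to\infty$, uniformly over $\Delta_+$ and over all models: the probability, for a random node $i$, that MAX is far although $\eta_{i,\mathrm{OPT}}(v)\ge K\log v$ for some $v$ in the degree range.

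**Theorem 5.4** *A weighting is efficient if and only if*
$$0<\liminf_{u\to\infty}w(u)\log u\ \le\ \limsup_{u\to\infty}w(u)\log u<\infty.$$

**Proof:** If the condition holds, then $M/w(v)$ is at most a constant times $\log v$ for all large $\Delta_-$, and Theorem 5.1 applies.

If it fails, then for every $K$ and $\Delta_-$ there are $u,v\ge\Delta_-$ with $c\,w(u)\log u\ge K\,w(v)\log v$. Take $\Delta_+=\max(u,v)$ and $m=K\log v$. For large $\Delta_-$ we have $1\le m\le\min(v,cM/w(v))$. By Theorem 5.3, the probability in the definition is at least $1/4-o(1)$. ■

**Observed degrees.** In the proofs of Theorems 5.1 and 5.3, the square roots of the competing scores differ by at least a constant times $\sqrt M$. By Lemma 3.5 and Markov's inequality, both theorems hold for $\hat S$ with an additional failure probability $O(1/\log\Delta_-)$. Theorem 5.4 therefore holds for observed degrees too, among weightings that satisfy the hypothesis of that lemma.

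## 6 A Lower Bound for All Predictors

A *predictor* is any rule, possibly randomized, that receives the graph and a node $i$ and names a candidate. It may know $v$ and $\theta$, and it may use long paths or unlimited computation. The next theorem shows that none of this improves the constant attained by Adamic/Adar in Theorem 5.1.

**Theorem 6.1** *Fix $\theta\in(0,1)$ and $\epsilon\in(0,2)$, and let $v\to\infty$. For every predictor there is a model with $\Delta_-=\Delta_+=v$ in which a quarter of the nodes $i$ satisfy*
$$\eta_{i,\mathrm{OPT}}(v)\ \ge\ \frac{2-\epsilon}{I}\,\log v.$$
*For a uniformly chosen one of these nodes, the predictor names a far candidate with probability $1-o(1)$.*

**Proof:** Let $n$ be the largest multiple of $4$ for which $\mu:=v^2/(\theta n)$ is at least $(2-\epsilon)I^{-1}\log v$. Put $p=v/n$. Then
$$n=v^{2-o(1)},\qquad p\to0,\qquad I\mu=(2-\epsilon+o(1))\log v.$$

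Take $n$ witnesses and $n$ users, of which half are grouped into twin pairs and half are single. Each user links to each witness with probability $p$, and two twins both link to it with probability $p^2/\theta$. These choices are independent across witnesses, twin pairs and single users. Twins have $\mu$ expected common neighbors, and other pairs of users have $\theta\mu$. By Lemma 5.2, OPT is the twin, and every other candidate is far.

Choose the grouping of the users uniformly at random, and then choose $i$ uniformly among the twins. It suffices to bound the success probability averaged over groupings. Reveal to the predictor all twin pairs except that of $i$. The twin $T$ of $i$ is then uniform among the remaining $n/2+1$ users.

Let $P$ be the resulting law. Let $P_0$ be the law in which the links of $i$ are redrawn independently, each with probability $p$. Under $P_0$ the graph is independent of $T$ given the revealed information, so the predictor succeeds with probability at most $2/n$. Write $\ell=dP/dP_0$. For every $z>0$,
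$$P[\text{success}]\le P[\ell>z]+2z/n.\tag{7}$$

The ratio $\ell$ is a product over witnesses. Put $\kappa=p^2(1/\theta-1)$. A witness linked to both of $i$ and $T$, to exactly one, or to neither contributes the factor
$$\frac1\theta,\qquad 1-\frac{\kappa}{p(1-p)},\qquad\text{or}\qquad 1+\frac{\kappa}{(1-p)^2},$$
respectively. If $n_2$ and $n_1$ count the witnesses of the first two kinds, then
$$\log\ell\ \le\ n_2\log\frac1\theta-\frac{n_1\kappa}{p}+\frac{n\kappa}{(1-p)^2}.$$

Under $P$ both counts are binomial with diverging means. Thus, with probability $1-o(1)$, we have $n_2=(1+o(1))\mu$ and $n_1=(2+o(1))np$. Since $n\kappa=(1-\theta)\mu$,
$$\log\ell\ \le\ \Big(\log\frac1\theta-(1-\theta)+o(1)\Big)\mu=(2-\epsilon+o(1))\log v.$$
With $z=v^{2-\epsilon/2}$, both terms in eq. (7) tend to zero. ■

**Sharpness of the band.** Make all users single, and choose $n$ so that $v^2/n=(s+o(1))\log v$. Every pair of users then has expected Adamic/Adar score $s+o(1)$. Condition on the links of a user $i$, which number $(1+o(1))v$ with high probability. Its common neighbor counts with the other $v^{2-o(1)}$ users are independent binomials of mean $(s+o(1))\log v$. By Stirling's formula, each count equals $\lceil t\log v\rceil$ with probability $v^{-J(t,s)+o(1)}$.

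Hence, whenever $J(t,s)<2$, some candidate has score $t+o(1)$ with high probability. We have $J(0,s)=s$, and $J((\sqrt s+x)^2,s)\to2x^2$ as $s\to\infty$. So neither end of the band $[-\sqrt2,\,1]$ can be moved inward.

## 7 Summary and Discussion

Earlier analyses choose weights to estimate the distance of one pair in a known geometry, and they arrive at powers of the degree. We chose weights to select among all candidates in an unknown geometry. The worst-case error of a weighting is then governed by the single number $\sup w(u)\log u$. For a given value of this number, Adamic/Adar gives every common neighbor the largest weight possible. As a result, it attains the optimal evidence threshold at every degree at once. Up to constant factors, it is the only weighting that attains even the order of that threshold.

These are worst-case statements, and they do not conflict with other weights being better in a particular geometry. The need for at least a logarithmic discount already appears with uniform positions in every fixed dimension (Theorem 4.1). Our proofs that steeper discounts fail, and that no predictor does better, use non-uniform positions in a dimension that grows with the graph. We leave open the smallest dimension in which those two bounds hold.

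## 8 Appendix

**Proof of Lemma 3.5.** The numbers $\sqrt{\hat S(i,j)}$ and $\sqrt{S(i,j)}$ are the Euclidean norms of two vectors indexed by the common neighbors. By the triangle inequality, for every $j$,
$$\Big(\sqrt{\hat S(i,j)}-\sqrt{S(i,j)}\Big)^2\le\sum_{k:\ i\to k,\ \deg(k)\ge2}\Big(\sqrt{w(\deg(k))}-\sqrt{w(\Delta_k)}\Big)^2.$$
When we average over $i$, the $k$-th term receives the factor $\deg(k)/N$. Condition on $X_k$, and write $Z=\deg(k)$ and $\Delta=\Delta_k$. Since $w(\Delta)\le M/\log\Delta_-$, it suffices to show that
$$E\Big[Z\,\Big(\sqrt{w(Z)/w(\Delta)}-1\Big)^2\,\mathbf 1\{Z\ge2\}\Big]\le C_q.$$

By hypothesis, $w(Z)/w(\Delta)$ lies between $1$ and $(\Delta/Z)^q$. On the event $Z\ge\Delta/2$, the squared term is therefore at most $C_q'(Z-\Delta)^2/\Delta^2$. The variable $Z$ is a sum of independent indicators, so its second and third central moments are at most $\Delta$. Hence $E[Z(Z-\Delta)^2]\le\Delta+\Delta^2$, and this event contributes at most $2C_q'$.

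The event $2\le Z<\Delta/2$ has probability at most $e^{-\Delta/8}$. It contributes at most $\Delta^{q+1}e^{-\Delta/8}$, which is bounded in terms of $q$. ■

**Proof of Theorem 4.1(b).** Choose $\delta\in(0,1/2)$ so small that $s'=(1-\delta)^Ds$ satisfies $J(t,s')<\Lambda$. Let $u\to\infty$ along a sequence on which $w(u)\log u\to\Lambda$. Along this sequence $1/w(u)=O(\log u)$, and for some $\gamma\in(0,1/2)$ we eventually have
$$J(t,s')/w(u)\le(1-2\gamma)\log u.$$
We first fix a large $u$ in the sequence and let $N\to\infty$. Below, $c$ denotes positive constants independent of $u$ and $N$.

Define $R$ by $(N-1)V(R)=u$, and take $\lfloor s/(w(u)V(R))\rfloor$ hubs of radius $R$. Then eq. (5) holds. The fraction of hubs tends to $s/(u\,w(u))$, which is $O(\log u/u)$.

Fix at least $cN/u$ points of the torus with mutual distances greater than $2R$, and put $m=\lceil t/w(u)\rceil$. Call one of these points *crowded* if

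- at least $m$ hubs lie within distance $(1-\delta)R$ of it, and
- at least $\delta^Du/2$ ordinary nodes lie within distance $\delta R$ of it.

At a crowded point, each of these ordinary nodes links to each of these hubs. So the point yields at least $cu^2$ pairs of ordinary nodes with score at least $t$. Different points yield different pairs.

As $N\to\infty$, the two counts at a point converge to independent Poisson variables. The count of ordinary nodes has limiting mean at least $\tfrac34\delta^Du$, so it meets its requirement with limiting probability at least $1/2$. The count of hubs has limiting mean $\lambda=s'/w(u)$. By Stirling's formula,
$$P[\mathrm{Poisson}(\lambda)=m]\ge\frac{e^{-J(m,\lambda)}}{e\sqrt m}.$$
The derivative of $J(m,\lambda)$ in $m$ is $\log(m/\lambda)$, so rounding $t/w(u)$ up to $m$ costs only a constant:
$$J(m,\lambda)\le \frac{J(t,s')}{w(u)}+\log\frac{t+w(2)}{s'}.$$
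Since $m=O(\log u)$, the limiting probability that a point is crowded is at least $u^{-1+\gamma}$.

The counts at two different points concern disjoint balls. Their joint law is the same for every two points, and they become independent as $N\to\infty$. By Chebyshev's inequality, with probability tending to one there are at least $cNu^{-2+\gamma}$ crowded points. Thus at least $cNu^{\gamma}$ pairs of ordinary nodes have score at least $t$.

By Markov's inequality, the number of pairs that are not distant is less than half of this, except with probability $O(u^{-\gamma})$. Distant ordinary nodes are unlinked. Choosing $N$ large enough for each $u$, we obtain $F/N\ge cu^{\gamma}$ with probability tending to one. ■
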